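# A CLOSING LEMMA FOR NONEXPANSIVE MAPS AND NEWTON-LIKE METHODS FOR MONOTONE GENERALIZED EQUATIONS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Newton-like method for $Fx+Gx\ni0$ in $\mathbb R^d$, where $F$ is monotone and continuously differentiable and $G$ is maximal monotone, near a solution $x^*$ that may be singular and nonisolated. Fix $\mu>0$ and consider all continuous approximate derivatives that equal $F'_{x^*}+\mu I$ at $x^*$. We prove that the method is locally convergent for all of them if and only if none of them has nonconstant periodic orbits arbitrarily near $x^*$. In that case the iterates have a convergent majorizing sequence. This follows from a closing lemma: a nonexpansive self-map $J$ of a closed convex subset of $\mathbb R^d$, with a fixed point, either has nonconstant periodic orbits under arbitrarily small relative errors or satisfies $\|x-Jx\|\le\tau(x)-\tau(Jx)$ for a Lipschitz function $\tau$. The Lipschitz constant is bounded by a polynomial in the reciprocal of a tolerance at which no such orbit occurs. Examples show that the degree must grow with $d$ and that the alternative fails in infinite dimensions.

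*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 49M15, 65K15.

*Key words and phrases.* Monotone operators, nonexpansive maps, Newton-like method, semilocal convergence, majorizing sequence, periodic orbit.

## 1. Introduction

We work in $\mathbb R^d$ with the Euclidean inner product and norm. The closed ball with center $x$ and radius $r$ is $B_r[x]$, the identity is $I$, and the derivative of $F$ at $x$ is $F'_x$. For the standard facts on monotone operators used below, see [3].

Three notions are central to the paper.

**Definition 1.1.** Let $Q\subseteq\mathbb R^d$ be nonempty, closed and convex, let $J:Q\to Q$ be nonexpansive, and let $0<\sigma<1$.

(1) A sequence $\{z_n\}$ in $Q$ is a *$\sigma$-orbit* if $z_{n+1}=Jz_n'$ for points $z_n'\in Q$ with
$$\|z_n'-z_n\|\le\sigma\|z_n-Jz_n\|.$$

(2) A *$\sigma$-cycle* is a nonconstant periodic $\sigma$-orbit.

(3) A *majorant* of $J$ is a function $\tau:Q\to[0,\infty)$ that satisfies Caristi's inequality [5]
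$$\|x-Jx\|\le\tau(x)-\tau(Jx)\qquad(x\in Q).$$

Along a $\sigma$-orbit, with $h_n=\|z_n-Jz_n\|$, we have
$$\|z_{n+1}-Jz_n\|\le\sigma h_n,\qquad(1-\sigma)h_n\le\|z_{n+1}-z_n\|\le(1+\sigma)h_n.\tag{1.1}$$
Hence a $\sigma$-cycle contains no fixed point and no step of length zero.

Let $F:\mathbb R^d\to\mathbb R^d$ be monotone and continuously differentiable, and let $G$ be maximal monotone. Our problem is to find $x$ with
$$Fx+Gx\ni0.\tag{1.2}$$
Equations correspond to $G=0$. Mixed variational inequalities correspond to $G=\partial\phi$, with $\phi$ proper, convex and lower semicontinuous.

The operator $T=F+G$ is maximal monotone. We write $S=T^{-1}0$ and $J_\lambda=(I+\lambda T)^{-1}$ for $\lambda>0$. Both $J_\lambda$ and $I-J_\lambda$ are nonexpansive, and the closed convex set $S$ is the fixed point set of $J_\lambda$. In particular, $J_\lambda$ maps each ball centered in $S$ into itself.

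Following Uko [19] and Argyros and Hilout [1], Sahu, Singh, Singh and Cho [16] studied the following method.

**Algorithm 1.1.** Given $x_n$ and a matrix $A_n$, for example $A_n=A(x_n)$, determine $x_{n+1}$ from
$$A_nx_{n+1}+Gx_{n+1}\ni A_nx_n-Fx_n.\tag{1.3}$$

The step exists and is unique when the symmetric part of $A_n$ is positive definite.

Theorem 2.3 of [16] is set in a Hilbert space. It shows that $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ for a convergent scalar sequence $\{t_n\}$, under bounds on the continuity of $F'$, the variation of $A(x)$ and the error $A(x)-F'_x$. Its stated aim is a Kantorovich theory in which the derivative need not be invertible. However, its conditions (C4)–(C6) and (2.2) make $F+G$ strongly monotone on the ball containing the iterates. The question of which merely monotone problems admit such a theory remains.

Several sufficient conditions are known. A regularized Newton-like step is a proximal step with a relative error, and Rockafellar [15] proved convergence of bounded sequences when these errors are summable. Solodov and Svaiter [17] allow a constant relative error by adding a projection step, which cannot be omitted in general. Error bounds (see [12] for a recent account) and the Kurdyka–Łojasiewicz inequality [2] give further results. For convex minimization in $\mathbb R^d$, exact gradient and proximal trajectories have finite length [4, 7, 13]. Relaxations of the geometric property behind this fact, and its version in other norms, are treated in [8, 18].

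Our purpose is to give a condition that is necessary as well as sufficient. Theorem 2.4 says that a nonexpansive map in $\mathbb R^d$ with a fixed point and no $\sigma$-cycle has a Lipschitz majorant. Theorems 2.5 and 2.6 turn this into a semilocal theorem for Algorithm 1.1 near a solution. Theorem 2.7 shows that, for the class of approximations described in the abstract, periodic orbits are the only obstruction to local convergence.

Lyapunov functions are classically obtained from the absence of chain recurrence [6], and Lipschitz ones from sums of errors along chains [10]. We use the latter construction in Lemma 2.2. The new point is that the absence of cycles alone forces a decrease by the full length of the step, uniformly up to the fixed point set.

## 2. Convergence analysis

We begin with three lemmas. Put $\kappa=3(2d+4)^d$. The first lemma is a length estimate. Its proof is an induction on the dimension of a subspace near which the steps lie, a strategy also used in [18].

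**Lemma 2.1.** *Let $x_0,\dots,x_m,s_0,\dots,s_{m-1}\in\mathbb R^d$, let $e_k=\|x_{k+1}-x_k-s_k\|$, and let $p_k\in\{x_k,x_k+s_k\}$. Let $M\ge1$ be an integer. Assume that*

(i) *$\min\{\langle s_k,p_k-p_l\rangle,\langle s_l,p_l-p_k\rangle\}\le0$ for all $k,l$;*

(ii) *$\operatorname{diam}\{x_i,\dots,x_j\}\le M\big(\|x_j-x_i\|+\sum_{i\le k<j}e_k\big)$ for all $i\le j$.*

*Then*
$$\sum_{k<m}\|s_k\|\le(16M)^\kappa\Big(\|x_m-x_0\|+\sum_{k<m}e_k\Big).$$

*Proof.* Let $W$ be a subspace with orthogonal projection $P$. A *block* is an interval of indices $X=[i,j]$, and sums over $X$ run over $i\le k<j$. Define
$$L(X)=\sum_X\|s_k\|,\qquad U(X)=\sum_X\big(e_k+\|s_k-Ps_k\|\big),$$
$$\Delta(X)=\|x_j-x_i\|+U(X),\qquad r(X)=\operatorname{diam}\{x_i,\dots,x_j\}+U(X).$$
The function $r$ increases with the block, and (ii) gives
$$\Delta(X)\le r(X)\le2M\Delta(X).\tag{2.1}$$
Also $\|s_k\|\le r(X)$ and $\|p_k-x_l\|\le r(X)$ for $i\le k<j$ and $i\le l\le j$.

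Set $c_0=1$ and $c_q=(252M^2c_{q-1})^{2d+4}$. We prove by induction on $q$ that
$$L(X)\le c_q\Delta(X)\quad\text{for all }X\text{ and all }W\text{ of dimension }q.\tag{2.2}$$
Since $c_d\le(16M)^\kappa$, the case $q=d$ is the lemma. The case $q=0$ is immediate. Let $\dim W=q\ge1$, and put
$$K=4c_{q-1},\qquad\Lambda=3MK,\qquad\nu=(21M\Lambda)^{d+1}.$$
Call $X$ *tangled* if $L(X)>K\Delta(X)$.

*Step 1. For each unit vector $v\in W$, a tangled block $X$ contains a step with $\langle s_k,v\rangle>\|s_k\|/K$.*

The induction hypothesis for $W\cap v^\perp$ gives
$$L(X)\le c_{q-1}\Big(\Delta(X)+\sum_X|\langle s_k,v\rangle|\Big).$$
Hence $\sum_X|\langle s_k,v\rangle|>3L(X)/K$. On the other hand, $|\sum_X\langle s_k,v\rangle|\le\Delta(X)<L(X)/K$. The positive terms therefore have a sum greater than $L(X)/K$, which proves the assertion.

*Step 2. If $X=[i,j]$ and $X'=[i',j']$ are tangled, $j\le i'$ and $Y=[i,j']$, then*
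$$r(Y)\le\Lambda\big(U(Y)+r(X)+r(X')\big).\tag{2.3}$$

Write $z=x_{j'}-x_i$ and $\beta=U(Y)+r(X)+r(X')$. Note that $\|z-Pz\|\le U(Y)$. Suppose that $\|Pz\|>K\beta$, and let $v=Pz/\|Pz\|$. Apply Step 1 to $X$ with $-v$ and to $X'$ with $v$, obtaining indices $k$ and $l$. Since $\|p_l-p_k-Pz\|\le\beta$,
$$\langle s_l,p_l-p_k\rangle>\big(\|Pz\|/K-\beta\big)\|s_l\|\ge0.$$
In the same way $\langle s_k,p_k-p_l\rangle>0$, contrary to (i). Thus $\Delta(Y)\le\|Pz\|+2U(Y)\le(K+2)\beta$, and (2.1) gives (2.3).

*Step 3. Decomposition and counting.*

Fix a block $X$. Starting at its left end, repeatedly remove the shortest tangled initial block. This gives consecutive tangled blocks $X_1,\dots,X_n$ and a remainder that is not tangled. Put $r_a=r(X_a)>0$. Deleting the last step of $X_a$ leaves a block that is not tangled, so $L(X_a)\le(K+1)r_a$. Hence
$$L(X)\le(K+1)\sum_ar_a+Kr(X).\tag{2.4}$$

Let $Y$ be a union of consecutive blocks $X_a$, and let $\rho>0$ satisfy $\rho\ge U(Y)$. We claim that at most $\nu$ of these blocks satisfy $\rho\le r_a<2\rho$.

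Give $\mathbb R^d\times\mathbb R$ the norm $\|x\|+|t|$, and associate with an index $k$ the point $(x_k,U([0,k]))$. The distance between the points for $k\le l$ is $\Delta([k,l])$. Consider the points associated with the left ends of the blocks in question. By (2.1), their mutual distances are at least $\rho/(2M)$. By (2.3), applied to the first and last of these blocks, the distances are at most $5\Lambda\rho$. Comparison of volumes bounds their number by $(1+20M\Lambda)^{d+1}\le\nu$.

*Step 4. Summation.*

For $\nu^2<a\le n-\nu^2$, let $Y_a$ be the union of the $X_b$ with $|b-a|\le\nu^2$. We claim that
$$\frac{r_a}{4\Lambda}\le U(Y_a)+2^{-\nu}\sum_{|b-a|\le\nu^2}r_b.\tag{2.5}$$
Put $\rho=r_a/(4\Lambda)$. We may assume that $U(Y_a)\le\rho$. If $Y_a$ contained blocks with $r_b<\rho$ on both sides of $X_a$, then (2.3) would give $r_a\le3\Lambda\rho<r_a$. So at least $\nu^2+1$ blocks in $Y_a$ have $r_b\ge\rho$. By Step 3, each of the ranges $[2^h\rho,2^{h+1}\rho)$, $0\le h<\nu$, accounts for at most $\nu$ of them. One therefore has $r_b\ge2^\nu\rho$, and (2.5) follows.

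Sum (2.5), and bound each of the at most $2\nu^2$ remaining terms by $r(X)$. This gives
$$\sum_ar_a\le2\nu^2r(X)+12\Lambda\nu^2\Big(U(X)+2^{-\nu}\sum_ar_a\Big).$$
Since $12\Lambda\nu^22^{-\nu}\le\nu^32^{-\nu}\le1/2$, we obtain $\sum_ar_a\le25\Lambda\nu^2r(X)$. Now (2.4) and (2.1) yield
$$L(X)\le26\Lambda^2\nu^2\Delta(X)\le c_q\Delta(X).$$
This proves (2.2). □

In the next lemma, $\mathcal J$ consists either of one nonexpansive self-map of $Q$, or of resolvents of one maximal monotone operator that map $Q$ into itself. A *path* consists of points $x_0,\dots,x_m\in Q$ and maps $J^{(0)},\dots,J^{(m-1)}\in\mathcal J$. Its *length* and *error* are
$$L=\sum_{k<m}\|x_k-J^{(k)}x_k\|,\qquad E=\sum_{k<m}e_k,\qquad e_k=\|x_{k+1}-J^{(k)}x_k\|.$$
It is *closed* if $x_m=x_0$.

**Lemma 2.2.** *Let $M\ge1$ be an integer and $C_0=(16M)^\kappa$. Suppose that every closed path satisfies $\operatorname{diam}\{x_k\}\le(M-1)E$. Then every path satisfies*
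$$L\le C_0\big(\|x_m-x_0\|+E\big).\tag{2.6}$$
*If the common fixed point set $S_0\subseteq Q$ is nonempty, the maps in $\mathcal J$ have a common $2C_0$-Lipschitz majorant $\tau$ with*
$$\operatorname{dist}(x,S_0)\le\tau(x)\le2C_0\operatorname{dist}(x,S_0).\tag{2.7}$$

*Proof.* Put $s_k=J^{(k)}x_k-x_k$. For a single map, condition (i) of Lemma 2.1 holds with $p_k=x_k$, because $I-J$ is monotone. For resolvents it holds with $p_k=J^{(k)}x_k$, because $-s_k$ is a positive multiple of a value of the operator at $p_k$.

For $i<j$, the closed path $x_i,\dots,x_{j-1},x_i$ has error at most $\|x_j-x_i\|+\sum_{i\le k<j}e_k$. This gives (ii), and (2.6) follows.

Let $x^*\in S_0$. Nonexpansiveness gives $\|x_m-x^*\|\le\|x_0-x^*\|+E$, so $L\le2C_0(\|x_0-x^*\|+E)$. Define
$$\tau(x)=\sup\big\{L-2C_0E-2C_0\|x_0-x\|\big\},$$
where the supremum is over all paths, including those with $m=0$. Then $0\le\tau(x)\le2C_0\|x-x^*\|$, and $\tau$ is $2C_0$-Lipschitz.

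Placing $x$ and $J\in\mathcal J$ at the front of a path shows that $\tau(x)\ge\|x-Jx\|+\tau(Jx)$. Finally, the sequence $J^nx$ has length at most $\tau(x)$ and so converges to a point of $S_0$. This gives the lower bound in (2.7). □

The third lemma converts an approximately periodic orbit into a periodic one. Its construction is a form of extremal aiming [11].

**Lemma 2.3.** *If $J:Q\to Q$ is nonexpansive and has no $\sigma$-cycle, then every closed path of $J$ satisfies $\operatorname{diam}\{x_k\}\le2(1+1/\sigma)E$.*

*Proof.* Extend $x_k$ and $e_k$ with period $m$, and put $z_0=z_0'=x_0$. Given $z_k'$, let
$$z_{k+1}=Jz_k',\qquad h_{k+1}=\|z_{k+1}-Jz_{k+1}\|.$$
Obtain $z_{k+1}'$ by moving from $z_{k+1}$ straight toward $x_{k+1}$ through the distance $\min\{\sigma h_{k+1},\|x_{k+1}-z_{k+1}\|\}$. Then $\{z_k\}$ is a $\sigma$-orbit, and $\rho_k=\|z_k'-x_k\|$ satisfies
$$\rho_0=0,\qquad\rho_{k+1}\le\max\{0,\rho_k+e_k-\sigma h_{k+1}\}.$$

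Suppose first that, for some $k$, we have $\rho_k=0$ and $\rho_{k+1},\dots,\rho_{k+m}>0$. For $k<l\le k+m$ we get $\rho_l+\sigma\sum_{n=k+1}^lh_n\le E$. By (1.1),
$$\|x_l-z_{k+1}\|\le\rho_l+(1+\sigma)\sum_{n=k+1}^lh_n\le(1+1/\sigma)E.$$
These indices cover a period, so the assertion holds.

Otherwise consecutive zeros of $\rho$ are at most $m$ apart, and hence $\rho_l\le E$ for all $l$. Choose two zeros $k<k'$ that are congruent modulo $m$. Then $z_{k+1}=z_{k'+1}$. Since there is no $\sigma$-cycle, the points $z_{k+1},\dots,z_{k'+1}$ all coincide. By (1.1), their common value is a fixed point $z$, and $z_l'=z$ for $k<l\le k'$. Thus every $x_l$ lies within $E$ of $z$. □

We can now state the closing lemma.

**Theorem 2.4.** *Let $J$ be a nonexpansive self-map of a nonempty closed convex set $Q\subseteq\mathbb R^d$, and put $C_0=(96/\sigma)^\kappa$, where $0<\sigma<1$.*

(1) *If $J$ has no $\sigma$-cycle, then all $x_0,\dots,x_m\in Q$ satisfy*
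$$\sum_{k<m}\|x_k-Jx_k\|\le C_0\Big(\|x_m-x_0\|+\sum_{k<m}\|x_{k+1}-Jx_k\|\Big).\tag{2.8}$$

(2) *If, in addition, $J$ has a fixed point, then it has a $2C_0$-Lipschitz majorant satisfying (2.7).*

(3) *Conversely, suppose that $J$ has a $C$-Lipschitz majorant, and let $\sigma'\in(0,1)$ satisfy $C\sigma'<1$. Then every sequence in $Q$ with*
$$\|x_{n+1}-Jx_n\|\le\sigma'\|x_n-Jx_n\|+\varepsilon_n,\qquad\varepsilon_n\ge0,\quad\sum_n\varepsilon_n<\infty,$$
*has finite length and converges to a fixed point. In particular, there is no $\sigma'$-cycle.*

*Proof.* For (1) and (2), use Lemmas 2.3 and 2.2 with $M=\lceil3+2/\sigma\rceil\le6/\sigma$. For (3), sum the inequalities
$$(1-C\sigma')\|x_n-Jx_n\|\le\tau(x_n)-\tau(x_{n+1})+C\varepsilon_n.\qquad\square$$

Newton-like methods let the regularization tend to zero, which means that the resolvent parameter tends to infinity. The next result shows that it suffices to exclude cycles for one value of the parameter.

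**Theorem 2.5.** *There is a number $N$, depending only on $d$, with the following property. Let $T$ be maximal monotone on $\mathbb R^d$, let $x^*\in S=T^{-1}0$, and let $Q=B_R[x^*]$ or $Q=\mathbb R^d$. Suppose that $J_{\lambda_0}$ has no $\sigma$-cycle in $Q$. Then, with $C=(2/\sigma)^N$, there is a $C$-Lipschitz function $\tau:\mathbb R^d\to[0,\infty)$ such that*
$$\|x-J_\lambda x\|\le\tau(x)-\tau(J_\lambda x),\qquad\tau(x)\le C\operatorname{dist}(x,S)$$
*for all $x\in Q$ and $\lambda\ge\lambda_0$.*

*Proof.* Let $\tau_0$ be the majorant of $J=J_{\lambda_0}$ from Theorem 2.4, and put $\ell=2C_0+1$. Consider a closed path of the family $\{J_\lambda:\lambda\ge\lambda_0\}$, with $y_k=J_{\lambda_k}x_k$, diameter $D$ and error $E$. We shall prove that
$$D\le100\ell^4E.\tag{2.9}$$
We may assume that $E\le D$.

We first show that the steps are short. Put $w_k=(x_k-y_k)/\lambda_k\in Ty_k$. The numbers $a_{kl}=\langle w_k,y_k-y_l\rangle$ satisfy $a_{kl}+a_{lk}\ge0$. By the minimax theorem there is a point $p\in\operatorname{conv}\{y_l\}$ with $\langle w_k,y_k-p\rangle\ge0$ for all $k$; this is the finite case of [9]. Thus
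$$\|x_k-y_k\|^2\le\|x_k-p\|^2-\|y_k-p\|^2.$$
All $x_k$ and $y_k$ lie within $2D$ of $p$. Summing around the path gives
$$\sum_k\|x_k-y_k\|^2\le\sum_k\big(\|x_{k+1}-p\|^2-\|y_k-p\|^2\big)\le4DE.$$
Fix $\rho>4\sqrt{DE}$. Then $\|x_k-y_k\|\le\rho/2$ and $e_k\le\rho$.

For a unit vector $v$, define on $Q$
$$\varphi(z)=\tau_0(z)+\tfrac12\langle v,z\rangle,\qquad\psi(x)=\min_{z\in Q}\Big\{\varphi(z)+\frac{\|x-z\|^2}{2\rho}\Big\}.$$
The function $\varphi$ is $\ell$-Lipschitz, and $\varphi(Jz)\le\varphi(z)-\frac12\|z-Jz\|$. Consequently $\varphi-\ell^2\rho/2\le\psi\le\varphi$, and a minimizer $z$ for $x$ satisfies $\|x-z\|\le2\ell\rho$. Using a minimizer for $y_k$ as a competitor for $x_{k+1}$, we obtain
$$\psi(x_{k+1})\le\psi(y_k)+3\ell e_k.\tag{2.10}$$

Now let $z$ be a minimizer for $x_k$, and put $h=z-Jz$. Comparison with the competitor $Jz$ gives
$$\rho\|h\|\le\|x_k-Jz\|^2-\|x_k-z\|^2\le2\langle h,x_k-Jz\rangle.$$
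Since $\|x_k-y_k\|\le\rho/2$, it follows that $\langle h,y_k-Jz\rangle\ge0$. By monotonicity and $\lambda_k\ge\lambda_0$,
$$\langle x_k-y_k,y_k-Jz\rangle\ge\frac{\lambda_k}{\lambda_0}\langle h,y_k-Jz\rangle\ge\langle h,y_k-Jz\rangle.$$
This implies $\|y_k-Jz\|\le\|x_k-z\|$, and hence $\psi(y_k)\le\psi(x_k)$.

Combining this with (2.10) and going around the path, we get, for all $k$ and $l$,
$$\varphi(x_l)-\varphi(x_k)\le3\ell E+\ell^2\rho/2.$$
Add the same inequality with $-v$ in place of $v$ and with $k,l$ interchanged. The result is $\langle v,x_l-x_k\rangle\le6\ell E+\ell^2\rho$. As $v$ is arbitrary, letting $\rho$ decrease to $4\sqrt{DE}$ gives $D\le10\ell^2\sqrt{DE}$. This is (2.9).

Apply Lemma 2.2 with $M=\lceil100\ell^4\rceil+1$. The resulting constant is at most $(2/\sigma)^N$ for a suitable $N=N(d)$. For $x\in Q$, the projection of $x$ onto $S$ lies in $Q$, so $\operatorname{dist}(x,S\cap Q)=\operatorname{dist}(x,S)$. Finally, extend $\tau$ by composing it with the projection onto $Q$. □

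We return to (1.2) and Algorithm 1.1, with $F$ and $G$ as in Section 1. Write
$$s_n=x_{n+1}-x_n,\qquad w_{n+1}=Fx_{n+1}-Fx_n-A_ns_n\in Tx_{n+1}.$$

**Theorem 2.6.** *Let $x^*\in S$, $R>0$, $\mu>0$ and $Q=B_R[x^*]$. Suppose that $J_{1/\mu}$ has no $\sigma$-cycle in $Q$. Let $C$ be the constant of Theorem 2.5, and put $\delta=1/(4C+4)$. Assume that*

(C1) *$\|F'_x-F'_y\|\le\omega(\|x-y\|)$ for $x\in Q$ and $y\in\mathbb R^d$, where $\omega$ is nondecreasing and $\omega(3R)\le\delta\mu$;*

(C2) *$(2C+1)\|x_0-x^*\|\le R$;*

(C3) *whenever $x_n\in Q$, we have $\|A_n-F'_{x_n}-\mu_nI\|\le\delta\mu_n$, where either $\mu_n=\mu$, or else $n\ge1$, $0<\mu_n<\mu$ and $\omega(2\|w_n\|/\mu_n)\le\delta\mu_n$.*

*Then the following statements hold.*

(1) *The iterates are well defined, lie in $Q$ and converge to some $\bar x\in S$. There is a nondecreasing sequence $\{t_n\}$, with $t_0=0$ and finite limit $t^*$, such that*
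$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-\bar x\|\le t^*-t_n\le2C\operatorname{dist}(x_n,S).$$

(2) *Let $\omega(t)=Kt$ with $K>0$, and choose $\mu_n=\min\{\mu,\sqrt{2K\|w_n\|/\delta}\}$ for $n\ge1$. Then either some $w_n$ is zero, or*
$$\min_{1\le k\le n}\|w_k\|=o(n^{-2}).$$

*Proof.* (1) Suppose that $x_n\in Q$. Since $F$ is monotone, $\langle A_nv,v\rangle\ge(1-\delta)\mu_n\|v\|^2$. So $x_{n+1}$ is well defined.

We first check that $\omega(\|s_n\|)\le\delta\mu_n$. If $\mu_n=\mu$, the monotonicity of $G$ at $x_{n+1}$ and $x^*$ gives
$$(1-\delta)\mu\|x_{n+1}-x^*\|\le\|A_n(x_n-x^*)-Fx_n+Fx^*\|\le(1+2\delta)\mu R.$$
Then $\|s_n\|\le3R$, and (C1) applies. If $\mu_n<\mu$, the monotonicity of $G$ at $x_{n+1}$ and $x_n$ gives $(1-\delta)\mu_n\|s_n\|\le\|w_n\|$, and (C3) applies.

It follows that
$$\|w_{n+1}+\mu_ns_n\|\le2\delta\mu_n\|s_n\|.\tag{2.11}$$
Put $y=J_{1/\mu_n}x_n$. Since $x_{n+1}=J_{1/\mu_n}(x_{n+1}+w_{n+1}/\mu_n)$, we have $\|x_{n+1}-y\|\le2\delta\|s_n\|$. With $\tau$ from Theorem 2.5,
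$$\|s_n\|\le\tau(x_n)-\tau(y)+2\delta\|s_n\|\le\tau(x_n)-\tau(x_{n+1})+\tfrac12\|s_n\|.$$
Set $t_n=2(\tau(x_0)-\tau(x_n))$. Then $\|s_n\|\le t_{n+1}-t_n$ and $t_{n+1}\le2C\|x_0-x^*\|$. By induction and (C2), all iterates lie in $Q$.

The sequence has finite length, and $t^*-t_n\le2\tau(x_n)\le2C\operatorname{dist}(x_n,S)$. By (2.11), $w_n\to0$. The graph of $T$ is closed, so the limit belongs to $S$.

(2) This choice of $\mu_n$ satisfies the requirement in (C3). Put $b=\sqrt{2K/\delta}$. By (2.11), $\|w_{n+1}\|\le2b\|w_n\|^{1/2}\|s_n\|$, so
$$\|w_{n+1}\|^{1/2}\le\tfrac12\|w_n\|^{1/2}+b\|s_n\|.$$
Hence $\sum_n\|w_n\|^{1/2}<\infty$, which gives the stated rate. □

The square-root choice of $\mu_n$ is familiar from convex minimization; see [14]. The hypothesis on cycles is also necessary, in the following sense.

**Theorem 2.7.** *Let $F:\mathbb R^d\to\mathbb R^d$ be monotone and continuously differentiable, let $G$ be maximal monotone, let $x^*$ solve (1.2), and let $\mu>0$. Put $A_*=F'_{x^*}+\mu I$, and let $\mathcal A$ be the set of continuous matrix functions $A$ on $\mathbb R^d$ with $A(x^*)=A_*$. The following are equivalent.*

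(1) *For every $A\in\mathcal A$, Algorithm 1.1 with $A_n=A(x_n)$ is well defined and convergent for all $x_0$ sufficiently near $x^*$.*

(2) *For every $A\in\mathcal A$, some neighborhood of $x^*$ contains no nonconstant periodic orbit of that algorithm.*

(3) *For some $\sigma\in(0,1)$ and $R>0$, the resolvent $J_{1/\mu}$ has no $\sigma$-cycle in $B_R[x^*]$.*

(4) *On some ball centered at $x^*$, the resolvents $J_\lambda$, $\lambda\ge1/\mu$, have a common Lipschitz majorant.*

(5) *There are $\varepsilon,r,C'>0$ such that, whenever $x_0\in B_r[x^*]$ and $\|A_n-A_*\|\le\varepsilon$ for all $n$, the iterates are well defined, converge to a solution and satisfy*
$$\sum_n\|x_{n+1}-x_n\|\le C'\operatorname{dist}(x_0,S).$$

*Proof.* Theorems 2.5 and 2.4(3) show that (3) and (4) are equivalent. The implication (1)⇒(2) is clear, since the steps near $x^*$ are unique.

(3)⇒(5). The function
$$\omega(t)=\sup\{\|F'_x-F'_y\|:x\in B_R[x^*],\ \|y-x\|\le t\}$$
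tends to zero with $t$. Decrease $R$, keeping $\sigma$, $C$ and $\omega$, until $\omega(3R)\le\delta\mu/2$. Theorem 2.6 then applies with $\mu_n=\mu$, $\varepsilon=\delta\mu/2$ and $r=R/(2C+1)$.

(5)⇒(1). Choose a ball centered at $x^*$ on which $\|A(x)-A_*\|\le\varepsilon$, and replace $A$ by $A_*$ outside it. For $x_0$ near $x^*$, the length bound keeps the modified iteration inside this ball. It therefore coincides with the original iteration.

(2)⇒(3). Suppose that (3) fails. For $j\ge2$, choose successively a $(1/j)$-cycle $Z_j$ in $B_{R_j}[x^*]$, with $R_j\le1/j$ and $R_{j+1}<\operatorname{dist}(x^*,Z_j)$. This is possible because cycles avoid $x^*$. After passing to a shorter cycle, we may assume that the points in a period of $Z_j$ are distinct.

For a point $z_n$ of $Z_j$, put $s=z_{n+1}-z_n\ne0$ and $u=z_n'-z_n$. Define
$$A(z_n)=\mu I+\int_0^1F'_{z_n+ts}\,dt-\mu\frac{us^{\top}}{\|s\|^2}.$$
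The relation $z_{n+1}=J_{1/\mu}z_n'$ says that $\mu(u-s)\in Fz_{n+1}+Gz_{n+1}$. This is exactly (1.3) for the step from $z_n$ to $z_{n+1}$.

By (1.1), $\|u\|/\|s\|\le1/(j-1)$. Hence $A(z)\to A_*$ uniformly for $z\in Z_j$ as $j\to\infty$. With $A(x^*)=A_*$, the function $A$ is continuous on the compact set $\{x^*\}\cup\bigcup_jZ_j$. Tietze's theorem extends it to a member of $\mathcal A$, for which (2) fails. □

**Remark 2.8.** (1) Theorems 2.6 and 2.7 do not require strong monotonicity, isolated solutions or an error bound. Unlike [16], they assume that a solution exists and that the dimension is finite.

(2) The tolerance in the conclusions is a power of the tolerance $\sigma$ in the hypothesis. The exponents given by the proof are very large, and we do not claim that they are optimal.

(3) In Theorem 2.7, $\mu I$ may be replaced by any symmetric positive definite matrix $B$. It suffices to use the inner product $\langle B\cdot,\cdot\rangle$ and to multiply $F$, $G$ and $A$ by $B^{-1}$.

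(4) Theorem 2.4 is not limited to resolvents. It applies, for example, to Douglas–Rachford maps and to nonexpansive forward–backward maps.

Here are some ways of verifying the criterion.

**Corollary 2.9.** *In the setting of Theorem 2.7, each of the following conditions implies statements (1)–(5) for every $\mu>0$.*

(a) *The kernel of the symmetric part of $F'_{x^*}$ has dimension at most one. No further condition on $G$ is needed.*

(b) *There are a proper convex function $g$ and $c\in(0,1]$ such that, for every nonzero $w\in Ty$, some nonzero $\xi\in\partial g(y)$ satisfies $\langle w,\xi\rangle\ge c\|w\|\|\xi\|$.*

(c) *For some $b>0$, we have $\operatorname{dist}(y,S)\le b\operatorname{dist}(0,Ty)$ near $x^*$.*

*Proof.* Put $J=J_{1/\mu}$ and $h(x)=\|x-Jx\|$.

(a) Choose a unit vector $e$ whose span contains the kernel, and let
$$\mathcal K=\{v:|\langle v,e\rangle|\ge\|v\|\cos(\pi/6)\}.$$
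On a small ball $Q$ centered at $x^*$, there is $a>0$ such that $\langle Fy-Fy',y-y'\rangle\ge a\|y-y'\|^2$ whenever $y-y'\notin\mathcal K$. With $q=(1+a/\mu)^{-1}$, it follows that
$$\|Jx-Jx'\|\le q\|x-x'\|\qquad\text{if }x,x'\in Q\text{ and }Jx-Jx'\notin\mathcal K.$$

Let $V(x)=\|x-x^*\|+h(x)$. Neither summand increases under $J$, and $h(x)\le\|x-x^*\|$. Put $y=Jx$ and $y'=Jy$. If $y'-x^*\notin\mathcal K$ or $h(y)\le qh(x)$, then $V(x)-V(y')\ge(1-q)h(x)$.

Otherwise both $y'-x^*$ and $y-y'$ belong to $\mathcal K$. Their inner product is nonnegative by monotonicity, so they lie in the same half of this double cone. Thus
$$\|y-x^*\|\ge\|y'-x^*\|+\tfrac12h(y)\ge\|y'-x^*\|+\tfrac q2h(x).$$
Therefore $(V+V\circ J)/\min\{1-q,q/2\}$ is a Lipschitz majorant, and Theorem 2.4(3) gives statement (3).

(b) Consider a $(c/3)$-cycle, and write $z_n'=z_{n+1}+w/\mu$ with $w\in Tz_{n+1}$. Since $I-J$ is nonexpansive, $\|w\|/\mu\ge(1-c/3)h(z_n)>0$. Hence $\|z_n'-z_n\|\le c\|w\|/(2\mu)$. For the corresponding $\xi\in\partial g(z_{n+1})$,
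$$g(z_n)\ge g(z_{n+1})+\langle\xi,z_n-z_{n+1}\rangle>g(z_{n+1}).$$
This is impossible around a cycle.

(c) Near $x^*$ we have $\operatorname{dist}(x,S)\le(1+b\mu)h(x)$ and $\operatorname{dist}(Jx,S)^2\le\operatorname{dist}(x,S)^2-h(x)^2$. So $2(1+b\mu)\operatorname{dist}(\cdot,S)$ is a Lipschitz majorant on a small ball. □

In particular, Theorem 2.6 applies near a solution of any monotone mixed variational inequality in $\mathbb R^d$ with continuously differentiable $F$ that satisfies (a), whatever the convex function $\phi$. If $F=\nabla f$ and $G=\partial\phi$, then (b) holds with $g=f+\phi$ and $c=1$. In this case $C$ and $\delta$ depend only on $d$.

## 3. Examples

The first example shows that both alternatives occur for polynomial equations with a unique solution.

**Example 3.1.** On $\mathbb R^3=\mathbb C\times\mathbb R$, let $G=0$, $\mu=1$ and
$$F(u,t)=\big(|u|^2u+it^3u,\ t^5\big).$$
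The quadratic form of $F'_{(u,t)}$ at $(\xi,\zeta)$ is at least
$$|u|^2|\xi|^2-3t^2|u||\xi||\zeta|+5t^4\zeta^2\ge0.$$
So $F$ is monotone, and its only zero is the origin.

For a large integer $m$, put $\vartheta=2\pi/m$ and $\varepsilon=(\sin\vartheta)^{1/12}$. Let
$$z_k=(\varepsilon^7e^{-ik\vartheta},\varepsilon^4),\qquad z_k'=z_{k+1}+Fz_{k+1}.$$
Then $z_{k+1}=J_1z_k'$ and $\|z_{k+1}-z_k\|\ge\varepsilon^{19}$, while
$$\|z_k'-z_k\|\le\varepsilon^7(1-\cos\vartheta+\varepsilon^{14})+\varepsilon^{20}\le3\varepsilon^{20}.$$
These are $\sigma$-cycles with $\sigma=3\varepsilon/(1-3\varepsilon)$, and they shrink to the origin. By Theorem 2.7, some continuous $A$ with $A(0)=I$ has periodic orbits accumulating at the solution.

If the term $it^3u$ is deleted, $F$ becomes the gradient of a convex function. Every continuous $A$ with $A(0)=I$ then gives local convergence. The two maps have the same derivatives up to order three at the solution.

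The next example shows that finite dimension is essential.

**Example 3.2.** In $\ell^2$, with orthonormal basis $\{v_j\}_{j\ge0}$, let $Tv_0=0$ and $Tv_j=4^{-j}v_j$ for $j\ge1$. Put $J=(I+T)^{-1}$. Since $T$ is the gradient of a convex function, the proof of Corollary 2.9(b) excludes $(1/3)$-cycles.

Let $x=\sum_{j\ge1}v_j/j$ and $h_n=\|J^nx-J^{n+1}x\|$. For $4^{j-1}\le n<4^j$ we have $h_n\ge4^{-j}/(3j)$, so $\sum_nh_n=\infty$. Thus $J$ has no majorant. Moreover, for every $\sigma\in(0,1)$, the sequence
$$z_n=J^nx+\sigma\Big(\sum_{k<n}h_k\Big)v_0$$
is an unbounded $\sigma$-orbit.

Finally, the exponent in Theorem 2.4 must grow with the dimension. The construction uses thin helices, as does a different example in [8].

**Example 3.3.** Let $0<\sigma<1/2$ and $d=2k+1$. We show that any constant for which (2.8) holds for all maps without $\sigma$-cycles is at least $(2\sigma)^{-k}/5$. A $C$-Lipschitz majorant implies (2.8) with constant $C$, so the same lower bound applies to majorants.

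Write points as $x=(t,\xi)$. By induction on $k$ we construct a product $Q$ of $[0,3]$ and $k$ closed discs, of diameter less than $4$, a smooth map $F$, a smooth function $V$, and a smooth curve $\gamma(t)=(t,\eta(t))\in Q$. The curve is defined on a compact interval $\Theta\subset(1/2,3)$ whose interior contains $[1,2]$. We require the following.

(i) $F$ is strongly monotone on $Q$, its first component is $t$, and $(I-hF)Q\subseteq Q$ for small $h>0$.

(ii) On $Q$, we have $\nabla V=F$ for $t\le1/2$, and $\langle\nabla V,F\rangle>\sigma\|\nabla V\|\|F\|$ for $t\ge1/2$.

(iii) On $\Theta$, we have $\|t\gamma'(t)-F(\gamma(t))\|<\sigma/2$ and $\|F(\gamma(t))\|\ge(2\sigma)^{-k}t$.

For $k=0$, take $F(t)=t$ and $V(t)=t^2/2$. For the induction step, choose a compact interval $\Theta'\subset\operatorname{int}\Theta$ whose interior contains $[1,2]$.

We first modify $V$. By (ii) and (iii), both $\nabla V$ and $F$ have positive inner product with $\gamma'$ along the curve. Hence there is a smooth $a(t)>0$ such that
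$$b(t)=a(t)F(\gamma(t))-\nabla V(\gamma(t))=(b_0(t),b_1(t))$$
is orthogonal to $\gamma'(t)$. Add to $V$ the function
$$\zeta(t)\,\theta(\|\xi-\eta(t)\|)\,\langle b_1(t),\xi-\eta(t)\rangle.$$
Here $\zeta$ and $\theta$ are smooth with values in $[0,1]$. The function $\zeta$ equals $1$ on $\Theta'$ and is supported in $\operatorname{int}\Theta$. The function $\theta$ equals $1$ near $0$, vanishes on $[\varepsilon,\infty)$ and satisfies $|s\theta'(s)|\le\varepsilon$; a logarithmic cutoff has these properties.

The added gradient is $\zeta\theta b+O(\varepsilon)$. On its support, the new gradient is therefore within $O(\varepsilon)$ of the segment from $\nabla V(\gamma(t))$ to $a(t)F(\gamma(t))$. The strict inequality in (ii) defines an open convex cone of gradients, so (ii) persists for small $\varepsilon$. On $\gamma(\Theta')$ the new gradient equals $aF$.

Since $\sigma^2+1/4<1$, we can now choose a smooth $\chi\ge0$, supported near $\gamma(\Theta')$ in $\{t>1/2\}$, such that $\chi=\|F\|/(2\sigma)$ on $\gamma(\Theta')$ and
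$$\langle\nabla V,F\rangle>\sigma\|\nabla V\|\sqrt{\|F\|^2+\chi^2}\quad\text{on }Q\cap\{t\ge1/2\}.$$
Adjoin a variable $y\in\mathbb C$ with $|y|\le r$, and put
$$\tilde F(x,y)=\Big(Fx,\ \alpha y+\frac{i\chi(x)y}{r}\Big),\qquad\tilde V(x,y)=V(x)+\frac\alpha2|y|^2.$$
For $t\in\Theta'$, put $\tilde\gamma(t)=(\gamma(t),re^{i\beta(t)})$, where $t\beta'(t)=\chi(\gamma(t))/r$.

The off-diagonal block of $\tilde F'$ is bounded by $\|\nabla\chi\|$, independently of $r$. So a large $\alpha$, independent of $r$, makes $\tilde F$ strongly monotone. The rest of (i) follows from $|1-h\alpha-ih\chi/r|\le1$ for small $h$. The terms involving $\alpha y$ are $O(r)$, so (ii), (iii) and the diameter bound hold for small $r$. This completes the induction.

For small $h$, the map $J=I-hF$ is a contraction of $Q$. By (ii) and compactness, there is $c>0$ such that
$$\langle\nabla V,F\rangle-\sigma\|\nabla V\|\|F\|\ge c\|F\|^2\quad\text{on }Q.$$
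By (1.1) and Taylor's formula, a step of a $\sigma$-orbit from $z$ decreases $V$ by at least $(ch-O(h^2))\|Fz\|^2$. Thus $J$ has no $\sigma$-cycle when $h$ is small.

Apply (2.8), with a constant $C$, to the points $\gamma(2(1-h)^n)$ for which $2(1-h)^n\ge1$. Letting $h\to0$ and using (iii), we obtain
$$(2\sigma)^{-k}\le\int_1^2\|F(\gamma(t))\|\frac{dt}t\le C\Big(4+\frac\sigma2\log2\Big)\le5C.$$
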